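\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ext}{\operatorname{ext}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Tight Bounds on Disjunctive Cuts for Complementarity Knapsack Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{complementarity knapsack problem} (CKP) is a continuous knapsack problem whose variables are divided into groups, with at most one positive variable in each group.
We observe that the three families of pack inequalities of Del Pia, Linderoth and Zhu come from disjunctions with at most three terms, and we determine how much can be gained by allowing $k$ terms.
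For nonnegative data, the closure of all cuts from all $k$-term disjunctions on the binary variables of the standard formulation has worst-case ratio $1+\Theta(\log^2 k/k^2)$ to the optimal value.
A single cut, chosen according to the objective, already achieves this order.
We also construct instances with $2q+2$ complementarity groups and $q^{O(q)}$ further variables on which $\Omega(q)$ rounds of such cuts are needed to reach the convex hull, for every $k$ polynomial in $q$.
\end{abstract}

\section{Introduction}

We study the limits of cutting-planes for the \emph{complementarity knapsack problem} (CKP).
An instance has groups of variables indexed by $M=\{1,\dots,m\}$, and the variables of group $i$ are indexed by $N_i=\{1,\dots,n_i\}$.
Given a capacity $b>0$, weights $a_{ij}\ge0$ and profits $c_{ij}\ge 0$, the problem reads
\begin{equation}
\label{CKP}\tag{CKP}
\begin{aligned}
\max\quad & c^Tx\\
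\text{s.t.}\quad & a^Tx\le b,\\
& x_{ij}\,x_{ij'}=0, && j\ne j'\in N_i,\ i\in M,\\
& 0\le x_{ij}\le 1, && j\in N_i,\ i\in M.
\end{aligned}
\end{equation}
The standard mixed-integer formulation attaches a binary variable $y_{ij}$ to each $x_{ij}$. Its linear relaxation is
\[
R:=\Big\{(x,y)\ \Big|\ a^Tx\le b,\ \ 0\le x\le y,\ \ \sum_{j\in N_i}y_{ij}\le 1\ \ \forall i\in M\Big\}.
\]

Two families of lifted cover inequalities for \eqref{CKP} were found by de Farias et al.~\cite{dFJN,dFKZ}.
Del Pia, Linderoth and Zhu \cite{DLZ} added three families of \emph{complementarity pack inequalities}, the third of which is a tilted version of the second.
Their validity proofs have a common form. They distinguish a few cases, according to which variables may be positive, and in each case they use one multiple of the knapsack constraint.
Two multiples are enough for the first family, and three for the other two.
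This suggests looking for further families with four, five, or more multiples. We ask how close to the convex hull such a program can get.

The inequalities that can be proved with $k$ multiples are exactly the cuts for $R$ that come from a disjunction with $k$ convex terms in the space of the $y$ variables (Lemma~\ref{lem:mult}). We call them \emph{$k$-term cuts}.
They include the split cuts for $k=2$, the $t$-branch split cuts for $k=2^t$, the cuts from lattice-free polyhedra with $k$ facets, and the inequalities proved by any tree with $k$ leaves that branches on $y$.
Let $\gamma_k$ be the worst-case ratio between the bound obtained by adding \emph{all} $k$-term cuts to $R$ and the optimal value of \eqref{CKP}.
Our main contribution is that
\begin{equation}
\label{eq:main}
\gamma_k=1+\Theta\left(\frac{\log^2k}{k^2}\right).
\end{equation}
Thus every extension of the pack inequalities that uses a bounded number of multiples leaves a constant worst-case gap. To guarantee a ratio of $1+\epsilon$, order $\epsilon^{-1/2}\log(1/\epsilon)$ multiples are necessary and sufficient.
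The lower bound uses instances with $O(k)$ variables and integer data of magnitude $O(k^2)$, and it allows cuts that involve the binary variables.
The upper bound uses a single cut in the original variables, which depends on the objective.

Our second contribution concerns cuts derived from earlier cuts.
We give instances with $2q+2$ groups of size between $2$ and $q^2$, and $q^{O(q)}$ groups of size one, on which $\Omega(q)$ rounds of $k$-term cuts are needed to reach the convex hull if $k$ is polynomial in $q$.
Up to a constant factor, this is no better than enforcing one group per round.

The plan of the paper is the following.
Section~\ref{sec:prelim} defines $k$-term cuts and counts the terms of the five families above.
Sections~\ref{sec:lower} and~\ref{sec:upper} prove the lower and the upper bound in \eqref{eq:main}.
Section~\ref{sec:rank} treats several rounds, and Section~\ref{sec:future} lists open questions.

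\section{Notation, assumptions, and earlier work}
\label{sec:prelim}

We follow the notation of \cite{dFJN,DLZ}.
The feasible set of \eqref{CKP} is $S$, its convex hull is $PS$, and its optimal value is $\OPT$.
The set of all indices $ij$ is $I$, and $d:=|I|$.
We put $M_0:=\{i\in M\mid n_i=1\}$.
For $T\subseteq I$, let $M_T$ be the set of groups that meet $T$, and let $a(T)$ and $c(T)$ be the total weight and profit of $T$.
We write $[n]:=\{1,\dots,n\}$ and $u^+:=\max\{u,0\}$.
Throughout, $a\ge 0$, $c\ge0$, $c\neq 0$ and $b>0$, so that $\OPT>0$.

A \emph{selection} is a set $J\subseteq I$ with at most one index in each group. It is a \emph{cover} if $a(J)>b$ and a \emph{pack} if $a(J)<b$.
Let $Y$ be the set of incidence vectors of selections.
A point $(x,y)\in R$ is \emph{feasible} if $y\in Y$. The feasible points project onto $S$.

\begin{definition}
A \emph{$k$-term disjunction} is a family $\mathcal D$ of at most $k$ nonempty sets whose union is $Y$. For a polytope $Q\subseteq R$, let
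\[
Q^{\mathcal D}:=\conv\bigcup_{Y'\in\mathcal D}\{(x,y)\in Q\mid y\in\conv Y'\}.
\]
A \emph{$k$-term cut} is an inequality that is valid for $R^{\mathcal D}$ for some $k$-term disjunction $\mathcal D$.
We put $R_k^{(0)}:=R$ and $R_k^{(r)}:=\bigcap_{\mathcal D}(R_k^{(r-1)})^{\mathcal D}$, where $\mathcal D$ ranges over all $k$-term disjunctions.
Finally, $\OPT_k:=\max\{c^Tx\mid (x,y)\in R_k^{(1)}\}$, and $\gamma_k$ is the supremum of $\OPT_k/\OPT$ over all instances.
\end{definition}

There are finitely many disjunctions, so each $R_k^{(r)}$ is a polytope. It contains all feasible points.
Any $k$ convex sets that cover $Y$ can be shrunk to the convex hulls of their intersections with $Y$. Hence the definition includes all the classes of cuts named in the introduction.

Disjunctive cuts go back to Balas \cite{Balas}, and a closure indexed by the number of terms appears in J\"org \cite{Jorg}.
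The closest result to \eqref{eq:main} that we know is due to Averkov, Basu and Paat \cite{ABP}. They show that corner polyhedra with $n$ integer variables are approximated within a factor depending only on $n$ by cuts from lattice-free polyhedra with at most $k$ facets if and only if $k>2^{n-1}$.
Bodur et al.~\cite{BDDM} bound the improvement made by the lattice-free closure for packing integer programs, and derive rank bounds from large integrality gaps.
The number of multiples of the knapsack constraint is related to the number of distinct coefficients of continuous variables in a facet of a mixed-integer knapsack set, which is studied in \cite{RdFN,DGW}.
Approximation algorithms for \eqref{CKP} go back to Ibaraki \cite{Ibaraki}. We are not aware of earlier bounds on $\gamma_k$.

The next lemma specializes the usual duality argument of disjunctive programming \cite{Balas}.

\begin{lemma}
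\label{lem:mult}
Let $f$ be an affine function of $(x,y)$. Then $f\ge0$ is a $k$-term cut if and only if there is a set $\Lambda\subseteq\R_+$ of at most $k$ \emph{multipliers} such that, for every $y\in Y$, some $\lambda\in\Lambda$ satisfies
\begin{equation}
\label{eq:mult}
f(x,y)\ge\lambda\,(b-a^Tx)\qquad\text{for all $x$ with }0\le x\le y.
\end{equation}
\end{lemma}

\begin{proof}
For a nonempty $Y'\subseteq Y$, let $B:=\{(x,y)\mid y\in\conv Y',\ 0\le x\le y\}$.
This polytope is the convex hull of its points with $y\in Y'$.
Indeed, let $y$ be a convex combination of vectors $y^t\in Y'$, and write $x_{ij}=\xi_{ij}y_{ij}$ with $\xi_{ij}\in[0,1]$. Then $x$ is the same combination of the vectors $(\xi_{ij}y^t_{ij})_{ij}$.

The term that belongs to $Y'$ is the nonempty polytope $B\cap\{a^Tx\le b\}$.
By linear programming duality, $f\ge0$ on this term if and only if $f\ge\lambda(b-a^Tx)$ on $B$ for some $\lambda\ge0$.
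By the first paragraph, this says that one $\lambda$ satisfies \eqref{eq:mult} for all $y\in Y'$.
So a disjunction gives one multiplier per term. Conversely, a set $\Lambda$ gives a disjunction if we group the vectors of $Y$ by their multiplier.
\end{proof}

For an inequality $\pi^Tx\le\pi_0$ and a selection $J$, condition \eqref{eq:mult} becomes $g_J(\lambda)\le\pi_0$, where
\begin{equation}
\label{eq:g}
g_J(\lambda):=\lambda b+\sum_{ij\in J}(\pi_{ij}-\lambda a_{ij})^+ .
\end{equation}
By duality, the inequality is valid for $PS$ if and only if $\min_{\lambda\ge0}g_J(\lambda)\le\pi_0$ for every $J$.
The minimum is attained at $0$ or at one of the ratios $\pi_{ij}/a_{ij}$.
Hence every valid inequality for $PS$ is a $(d+1)$-term cut.

We now recall the five families. For this purpose only, assume $a_{i1}\ge\dots\ge a_{in_i}$.
Each inequality is built on a cover or a pack, and $\bar a_i$ denotes the weight of its element in group $i$.
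For a cover $C$ with excess $e:=a(C)-b$, the first lifted cover inequality \cite[Theorem~3]{dFKZ} is
\begin{equation}
\label{eq:c1}
\sum_{i\in M_C}\sum_{j\in N_i}\min\big\{\bar a_i,\max\{a_{ij},\bar a_i-e\}\big\}\,x_{ij}\le b .
\end{equation}
The other four can be written in terms of a pack $P$. Put $r:=b-a(P)$ and $\bar P:=\{ij\in P\mid i\notin M_0\}$, and for $i\in M_P$ put
\[
\theta_i:=\frac{\bar a_i}{\bar a_i+r},\qquad \tilde a_{ij}:=\min\big\{a_{ij},\max\{\bar a_i,\theta_ia_{ij}\}\big\}.
\]
The first pack inequality of \cite{DLZ} is
\begin{equation}
\label{eq:p1}
\sum_{i\in M_P}\sum_{j\in N_i}a_{ij}x_{ij}+r\sum_{ij\in\bar P}x_{ij}\le b+(|\bar P|-1)\,r .
\end{equation}
Now let $i^*$ be a group with $i^*n_{i^*}\in\bar P$, and put $P^*:=\bar P-i^*n_{i^*}$.
The second lifted cover inequality \cite[Theorem~4]{dFKZ} has the form
\begin{equation}
\label{eq:c2}
\sum_{j\in N_{i^*}}\max\{a_{i^*j},\bar a_{i^*}+r\}\,x_{i^*j}+\sum_{i\in M_P-i^*}\sum_{j\in N_i}\tilde a_{ij}x_{ij}\le b .
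\end{equation}
The second and third pack inequalities of \cite{DLZ} have the form
\begin{equation}
\label{eq:p23}
\begin{split}
\sum_{i\in M_P-i^*}\sum_{j\in N_i}a_{ij}x_{ij}+\sum_{j\in N_{i^*}}\tilde a_{i^*j}x_{i^*j}&-\eta\,x_{i'1}+(r+\eta)\sum_{ij\in P^*}x_{ij}\\
&\le b+(|P^*|-1)(r+\eta).
\end{split}
\end{equation}
In the second family $\eta=0$. In the third, $i'\in M_P\cap M_0$ and $\eta=(1-\theta_{i^*})a_{i'1}$.

\begin{theorem}
\label{thm:known}
Inequalities \eqref{eq:c1} and \eqref{eq:p1} are $2$-term cuts, \eqref{eq:p23} is a $3$-term cut, and \eqref{eq:c2} is an $(m+1)$-term cut.
\end{theorem}

\begin{proof}
Fix a selection $J$, and write $\pi^Tx\le\pi_0$ for the inequality at hand. For the pack inequalities, the case distinctions below are essentially those of \cite{DLZ}. We use that $\tilde a_{ij}>\bar a_i$ implies $\tilde a_{ij}=\theta_ia_{ij}$, and that
\begin{equation}
\label{eq:theta}
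\theta_ib+(1-\theta_i)(a(P)-\bar a_i)=a(P).
\end{equation}

\smallskip\noindent
\textbf{Case 1:} Inequality \eqref{eq:c1}.
If $\pi\le a$ on $J$, then $g_J(1)=b$. Otherwise some coefficient on $J$ equals $\bar a_i-e$, and $g_J(0)\le a(C)-e=b$.

\smallskip\noindent
\textbf{Case 2:} Inequality \eqref{eq:p1}.
If $\bar P\not\subseteq J$, then $g_J(1)\le\pi_0$. Otherwise $g_J(0)\le a(P)+|\bar P|r=\pi_0$.

\smallskip\noindent
\textbf{Case 3:} Inequality \eqref{eq:p23}.
If $P^*\not\subseteq J$, then $g_J(1)\le\pi_0$. So let $P^*\subseteq J$, and note that $\pi_0=a(P)-\eta+|P^*|(r+\eta)$.
If $J$ has no index $i^*j$ with $\tilde a_{i^*j}>\bar a_{i^*}$, then $g_J(0)\le\pi_0$.
If it has one, this index contributes nothing to $g_J(\theta_{i^*})$, and \eqref{eq:theta} gives
\[
g_J(\theta_{i^*})\le\theta_{i^*}b+(1-\theta_{i^*})(a(P)-\bar a_{i^*})-\eta+|P^*|(r+\eta)=\pi_0 .
\]

\smallskip\noindent
\textbf{Case 4:} Inequality \eqref{eq:c2}.
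If $\pi\le a$ on $J$, then $g_J(1)=b$. Otherwise $J$ has an index in group $i^*$ with coefficient $\bar a_{i^*}+r$ and weight at least $\bar a_{i^*}$.
Let $G$ be the set of groups $i\in M_P-i^*$ in which $J$ has an index with $\tilde a_{ij}>\bar a_i$.
If $G=\emptyset$, then $g_J(0)\le a(P)+r=b$.
If not, take $h\in G$ with the largest $\theta_h$.
The groups in $G$ contribute nothing to $g_J(\theta_h)$. Any other $i\in M_P-i^*$ contributes at most $(1-\theta_h)\bar a_i$, and $i^*$ contributes at most $r+(1-\theta_h)\bar a_{i^*}$.
By \eqref{eq:theta}, $g_J(\theta_h)\le a(P)+r=b$.
The multipliers used are $0$, $1$, and at most $m-1$ numbers $\theta_h$.
\end{proof}

\begin{example}
For the constraint
\[
x_{11}+6x_{21}+(14x_{31}+10x_{32})+(13x_{41}+9x_{42})+(12x_{51}+8x_{52})\le36,
\]
Example~3 of \cite{DLZ} gives the facet-defining inequality
\[
x_{11}+6x_{21}+\big(\tfrac{35}{3}x_{31}+10x_{32}\big)+(13x_{41}+11x_{42})+(12x_{51}+10x_{52})\le38 .
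\]
Its multipliers are $0$, $5/6$ and $1$. For $J=\{11,21,31,42,52\}$ we have $g_J(0)=119/3$, $g_J(5/6)=38$ and $g_J(1)=40$.
$\hfill\diamond$
\end{example}

\section{A lower bound for all $k$-term cuts}
\label{sec:lower}

It is not enough to exhibit a valid inequality that needs many multipliers, because it could be a sum of inequalities that need few.
We therefore construct one point outside the convex hull that no $k$-term cut separates.

\begin{theorem}
\label{thm:lower}
Let $L\ge1$ be an integer and $p:=9^L$. There is an instance of \eqref{CKP} with $p+2$ groups of size at most $L+1$, and with positive integer data at most $4p^2$, such that
\[
\OPT_k\ge\Big(1+\frac1{600p^2}\Big)\OPT\qquad\text{for every }k\le\frac{pL}{4}.
\]
\end{theorem}

\subsection{The instance}

For $i\in[p]$ and $l\in[L]$, define
\[
w_i:=2p+i,\qquad t_l:=4p\cdot9^{\,l-1},\qquad V_l:=t_l/2-p .
\]
Then $2p<w_i\le3p$, $\,4p=t_1\le t_l\le4p^2/9$, and $V_l\ge V_1=p$.
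The instance has groups $\{x_{i0},x_{i1},\dots,x_{iL}\}$ for $i=0,1,\dots,p$, and one more group that consists of a single variable $z$. For $i\in[p]$ and $l\in[L]$, the data are
\[
\begin{array}{l|ccccc}
\text{variable} & z & x_{00} & x_{0l} & x_{i0} & x_{il}\\ \hline
\text{weight} & 4p & p^2+4p & p^2-t_l & w_i & 2(t_l+w_i)\\
\text{profit} & 4p & p^2+4p & p^2-V_l & w_i & 2(V_l+w_i)
\end{array}
\]
The capacity is $b:=p^2+4p+\sum_{i\in[p]}w_i=(7p^2+9p)/2\le4p^2$. We regard $z$ as a coordinate of $x$.

The idea is as follows. The variables $z,x_{0l},x_{10},\dots,x_{p0}$ form a pack with slack $t_l$.
Any group $i$ can use up this slack by replacing $x_{i0}=1$ with $x_{il}=1/2$.
The resulting $pL$ solutions are all optimal, and each one calls for the multiplier $c_{il}/a_{il}$.
For fixed $l$ these multipliers are almost equally spaced, and the spacing shrinks geometrically with $l$. This is where the logarithm in \eqref{eq:main} comes from.

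\begin{lemma}
\label{lem:valid}
The inequality $c^Tx\le b$ is valid for $PS$.
\end{lemma}

\begin{proof}
We use \eqref{eq:g} with $\pi=c$. Since $g_J$ grows with $J$, we may assume that $J$ meets every group.
If $00\in J$, then $c\le a$ on $J$, and $g_J(1)=b$.
So let $0l\in J$ with $l\in[L]$, and put $H:=\{ih\in J\mid i\in[p],\ h\in[L]\}$.
For $\lambda\in[0,1]$,
\[
g_J(\lambda)-b=\lambda t_l-V_l+\sum_{ih\in H}\Big[(c_{ih}-\lambda a_{ih})^+-(1-\lambda)w_i\Big].
\]
Note also that $c_{ih}-a_{ih}/2=w_i-2p=i$ for all $i\in[p]$ and $h\in[L]$.

\smallskip\noindent
\textbf{Case 1:} $H=\emptyset$. Then $g_J(0)-b=-V_l<0$.

\smallskip\noindent
\textbf{Case 2:} $|H|\ge2$. For $\lambda=1/2$ we have $\lambda t_l-V_l=p$, and each bracket equals $w_i/2-2p\le-p/2$. Hence $g_J(1/2)\le b$.

\smallskip\noindent
\textbf{Case 3:} $H=\{ih\}$ with $h<l$. Since $t_l\ge9t_h$ and $t_h\geq 4p$,
\[
g_J(0)-b=2V_h+w_i-V_l\le t_h-t_l/2+2p<0 .
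\]

\smallskip\noindent
\textbf{Case 4:} $H=\{ih\}$ with $h\ge l$. Take $\lambda:=c_{il}/a_{il}\in[0,1]$. The ratio $c_{ih}/a_{ih}=1/2+i/a_{ih}$ decreases with $h$, so $c_{ih}\le\lambda a_{ih}$. Hence
\[
g_J(\lambda)-b=\lambda(t_l+w_i)-(V_l+w_i)=0 .\qedhere
\]
\end{proof}

\subsection{A point that no $k$-term cut separates}

All points in this subsection lie in the $(x,y)$-space. The weight and the profit of a point are $a^Tx$ and $c^Tx$.
Let $e_z$ and $e_{il}$ be the unit vectors of the continuous variables $z$ and $x_{il}$.
Let $s_{il}$ be the vector with entry $-1$ at $x_{i0}$ and at $y_{i0}$, entry $1$ at $y_{il}$, and zeros elsewhere.

For $l=0,\dots,L$, let $q_l$ be the point with $y=x$ in which $z,x_{0l},x_{10},\dots,x_{p0}$ equal $1$ and the other continuous variables equal $0$.
The point $q_0$ has weight and profit $b+4p$. For $l\ge1$, the point $q_l$ has weight $b-t_l$ and profit $b-V_l$.
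For $i\in[p]$ and $1\le h\le l\le L$, define
\[
u:=q_0-e_z,\qquad u_{il}:=u+s_{il}+\frac{w_i}{4p}\,e_z,\qquad v^h_{il}:=q_h+s_{il}+\frac{t_h+w_i}{a_{il}}\,e_{il},
\]
and put $v_{il}:=v^l_{il}$.
These points are feasible and have weight $b$.
The points $u$, $u_{il}$ and $v_{il}$ also have profit $b$, so $\OPT=b$ by Lemma~\ref{lem:valid}.
The midpoint $\bar q:=(q_0+q_1)/2$ lies in $R$ and has profit $b+3p/2$.

The next lemma says that a cut which separates $\bar q$, and is almost tight on average at the points $u_{il}$ and $v_{il}$, has many terms.

\begin{lemma}
\label{lem:rigid}
Let $f\ge0$ be a $k$-term cut with $\delta:=-f(\bar q)>0$, and put $E_{il}:=f(u_{il})+f(v_{il})$. If
\[
\frac1{pL}\sum_{i\in[p]}\sum_{l\in[L]}E_{il}<\frac{\delta}{96p},
\]
then $k>pL/4$.
\end{lemma}

\begin{proof}
Write the coefficient of $z$ in $f$ as $-4p\,\alpha$, and that of $x_{il}$ as $-a_{il}\,\alpha_{il}$. For $l\in[L]$, put
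\[
U_l:=\alpha t_l+f(u)-f(q_l).
\]
Since $\alpha t_1=f(u)-f(q_0)$ and $f(u)\ge0$, we have
\begin{equation}
\label{eq:U1}
U_1=2f(u)-f(q_0)-f(q_1)\ge2\delta .
\end{equation}
By the definition of $u_{il}$, adding $s_{il}$ to a point increases $f$ by $f(u_{il})-f(u)+\alpha w_i$. Therefore
\begin{equation}
\label{eq:fv}
f(v^h_{il})=(\alpha-\alpha_{il})(t_h+w_i)-U_h+f(u_{il}).
\end{equation}

Let $\Lambda$ be as in Lemma~\ref{lem:mult}, and let $\lambda_{il}\in\Lambda$ be a multiplier for the binary part of $v_{il}$.
The two points $v_{il}\pm e_{il}/2$ have this binary part, satisfy $0\le x\le y$, and have weight $b\pm(t_l+w_i)$. Applying \eqref{eq:mult} to both gives
\begin{equation}
\label{eq:close}
|\alpha_{il}-\lambda_{il}|\,(t_l+w_i)\le f(v_{il}).
\end{equation}
Put $\tau_{il}:=\alpha-\lambda_{il}$. From \eqref{eq:close} and \eqref{eq:fv} with $h=l$, we get
\begin{equation}
\label{eq:tau1}
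|\tau_{il}(t_l+w_i)-U_l|\le2E_{il}.
\end{equation}
From \eqref{eq:close} and \eqref{eq:fv} with $h=1$, together with \eqref{eq:U1}, $t_1\le t_l$ and $f(v^1_{il})\ge0$, we get
\begin{equation}
\label{eq:tau2}
\tau_{il}(t_1+w_i)\ge2\delta-E_{il}.
\end{equation}

Call a pair $(i,l)$ \emph{good} if $E_{il}\le\delta/(24p)$, and call $l$ its \emph{level}.
All $E_{il}$ are nonnegative, so more than $3pL/4$ pairs are good.
For a good pair, \eqref{eq:tau2} and $t_1+w_i\le7p$ give $\tau_{il}\ge\delta/(4p)>0$. Dividing \eqref{eq:tau1} by $\tau_{il}$ yields
\begin{equation}
\label{eq:decode}
\Big|\,t_l+2p+i-\frac{U_l}{\tau_{il}}\Big|\le\frac13 .
\end{equation}
In particular, good pairs of the same level have distinct multipliers.

It remains to bound the overlap between two levels $l<h$.
Let $Z$ be the set of indices $i$ such that $(i,l)$ is good and shares its multiplier with a good pair of level $h$.
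Take $i,i'\in Z$ with $i\geq i'$, and write $\tau:=\tau_{il}$ and $\tau':=\tau_{i'l}$.
By \eqref{eq:decode} at level $h$,
\[
\frac{\tau'}{\tau}=\frac{U_h/\tau}{U_h/\tau'}\le\frac{t_h+3p+1/3}{t_h+2p+2/3}\le1+\frac p{t_h}.
\]
By \eqref{eq:decode} at level $l$, we have $0<U_l/\tau'\le2t_l$ and
\[
i-i'\le\frac{U_l}{\tau'}\Big(\frac{\tau'}{\tau}-1\Big)+\frac23\le\frac{2p\,t_l}{t_h}+\frac23 .
\]
Hence $|Z|\le2p\cdot9^{\,l-h}+2$.
Summing over $h>l$, at most $p/4+2L\le p/2$ good pairs of level $l$ share their multiplier with a good pair of a higher level. Here we used $8L\le 9^L$.
Discard these pairs at every level. More than $3pL/4-pL/2=pL/4$ good pairs remain, and their multipliers are pairwise distinct.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\beta:=1/(200p)$ and
\[
\xi:=\beta\,\bar q+\frac{1-\beta}{2pL}\sum_{i\in[p]}\sum_{l\in[L]}(u_{il}+v_{il}).
\]
Suppose that $\xi$ violates a $k$-term cut $f\ge0$.
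Since $f$ is nonnegative at feasible points, $\delta:=-f(\bar q)$ is positive, and the average of the numbers $E_{il}$ is less than
\[
\frac{2\beta\delta}{1-\beta}=\frac{2\delta}{200p-1}\le\frac{\delta}{96p}.
\]
Lemma~\ref{lem:rigid} gives $k>pL/4$.
Thus $\xi\in R^{(1)}_k$ whenever $k\le pL/4$.
The profit of $\xi$ is $b+3/400$. As $\OPT=b\le4p^2$, the theorem follows.
\end{proof}

For $L\ge5$ we have $m+1=p+3\le pL/4$. By Theorem~\ref{thm:known}, the point $\xi$ then satisfies every inequality of all five families.
Moreover, $d=(p+1)(L+1)+1$. So some facet of $PS$ needs $(1/4-o(1))\,d$ terms as $L\to\infty$, while $d+1$ terms always suffice.

\begin{example}
For $L=1$, the knapsack constraint is
\[
36z+(117x_{00}+45x_{01})+\sum_{i=1}^9\big((18+i)x_{i0}+(108+2i)x_{i1}\big)\le324,
\]
and the inequality of Lemma~\ref{lem:valid} is
\[
36z+(117x_{00}+72x_{01})+\sum_{i=1}^9\big((18+i)x_{i0}+(54+2i)x_{i1}\big)\le324 .
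\]
It is not implied by the $2$-term cuts. In particular, it is not valid for the split closure of $R$.
$\hfill\diamond$
\end{example}

\section{A matching upper bound}
\label{sec:upper}

Scale the instance so that $b=\OPT=1$, and use \eqref{eq:g} with $\pi=c$.
Every selection $J$ has a multiplier $\lambda_J\geq 0$ with $g_J(\lambda_J)\le1$, and $\lambda_J\le1$ because $g_J(\lambda)\ge\lambda$.
The slope of $g_J$ is at most $1$, so rounding $\lambda_J$ up to a positive multiple of $1/k$ shows that $\gamma_k\le1+1/k$.
Multipliers adapted to the instance do almost quadratically better.

\begin{theorem}
\label{thm:upper}
For every instance of \eqref{CKP} and every $\epsilon\in(0,1/2]$, the inequality $c^Tx\le(1+\epsilon)\OPT$ is a $k$-term cut for some $k\le14\,\epsilon^{-1/2}\log_2(1/\epsilon)$.
\end{theorem}

The proof tracks how much weight is available at a given ratio of profit to weight. For $\lambda\geq 0$ and $\rho>0$, define
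\begin{align*}
A_i(\lambda)&:=\max\big(\{0\}\cup\{a_{ij}\mid j\in N_i,\ c_{ij}\ge\lambda a_{ij}\}\big),\\
W(\lambda,\rho)&:=\sum_{i\in M}\min\{A_i(\lambda),\rho\}.
\end{align*}
Both functions are nonincreasing in $\lambda$.

\begin{lemma}
\label{lem:fill}
Let $b=\OPT=1$. Let $P$ be a pack with slack $r:=1-a(P)$, let $\lambda\in[0,1]$, and suppose that $c(P)+\lambda r\ge1+\psi$ for some $\psi>0$. Then $\psi\le 1$, and:
\begin{enumerate}
\item If $G\subseteq M$ and $\sum_{i\in G}A_i(\lambda)\ge r$, then $\sum_{ij\in P,\ i\in G}c_{ij}\ge\psi$.
\item If $\rho\ge2r$, then $W(\lambda,\rho)\le3\rho/(2\psi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The incidence vector of $P$ lies in $S$, so $c(P)\le1$ and $\psi\le\lambda r\le1$.

For the first statement, start from this vector and set all variables of the groups in $G$ to zero.
In each group $i\in G$ with $A_i(\lambda)>0$, take a variable that attains $A_i(\lambda)$ and give it the value $r/\sum_{h\in G}A_h(\lambda)$.
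This adds weight $r$ and profit at least $\lambda r$, and the resulting point is in $S$.
Hence $c(P)-\sum_{ij\in P,\,i\in G}c_{ij}+\lambda r\le1$.

For the second statement, we partition $M$ into classes.
Each group with $A_i(\lambda)\ge r$ is a class by itself.
The other groups are collected greedily into classes $G$ with $r\le\sum_{i\in G}A_i(\lambda)<2r$, leaving a remainder whose sum is less than $r$.
By the first statement there are at most $c(P)/\psi\le1/\psi$ classes.
Each class contributes at most $\rho$ to $W(\lambda,\rho)$, and the remainder contributes at most $\rho/2\le\rho/(2\psi)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For each selection $J$, the set $\{\lambda\in[0,1]\mid g_J(\lambda)\le1+\epsilon\}$ is a closed interval that contains $\lambda_J$.
By Lemma~\ref{lem:mult}, we need a small set of points that meets all these intervals.
For a finite family of closed intervals, the least size of such a set equals the largest number of pairwise disjoint members.
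Denote this number by $n+2$. We may assume $n\ge1$.

Let $J_0,\dots,J_{n+1}$ be selections with pairwise disjoint intervals, listed from left to right.
For $s=0,\dots,n$, choose $\mu_s$ strictly between the intervals of $J_s$ and $J_{s+1}$.
For $s\in[n]$, put $\Delta_s:=\mu_s-\mu_{s-1}\in(0,1)$ and
\begin{align*}
P_s&:=\{ij\in J_s\mid c_{ij}\ge\mu_sa_{ij}\}, & r_s&:=1-a(P_s),\\
C_s&:=\{ij\in J_s\mid c_{ij}\ge\mu_{s-1}a_{ij}\}, & e_s&:=a(C_s)-1 .
\end{align*}
Note that $g_J(\lambda)=\max_{T\subseteq J}\{c(T)+\lambda(1-a(T))\}$.
The function $g_{J_s}$ exceeds $1+\epsilon$ at $\mu_{s-1}$ and at $\mu_s$, and it is at most $1$ at $\lambda_{J_s}\in(\mu_{s-1},\mu_s)$. Thus
\begin{align}
c(P_s)+\mu_sr_s&>1+\epsilon, & c(P_s)+\lambda_{J_s}r_s&\le1,\label{eq:Ps}\\
c(C_s)-\mu_{s-1}e_s&>1+\epsilon, & c(C_s)-\lambda_{J_s}e_s&\le1 .\nonumber
\end{align}
Subtracting within each line gives
\begin{equation}
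\label{eq:re}
r_s>\epsilon/\Delta_s,\qquad e_s>\epsilon/\Delta_s .
\end{equation}
In particular, $P_s$ is a pack and $C_s\supseteq P_s$ is a cover.

First we show that $W$ drops across every interval:
\begin{equation}
\label{eq:drop}
W(\mu_{s-1},\rho)-W(\mu_s,\rho)\ge\epsilon/\Delta_s\qquad\text{whenever }\rho\ge2r_s .
\end{equation}
Let $G:=M_{C_s\setminus P_s}$. The pack $P_s$ has no index in these groups, so \eqref{eq:Ps} and the first part of Lemma~\ref{lem:fill} give $\sum_{i\in G}A_i(\mu_s)<r_s$.
On the other hand, $\sum_{i\in G}A_i(\mu_{s-1})\ge a(C_s\setminus P_s)=r_s+e_s$. With \eqref{eq:re}, this gives
\[
\sum_{i\in G}\min\{A_i(\mu_{s-1}),\rho\}\ge\min\{r_s+e_s,\,2r_s\}\ge r_s+\epsilon/\Delta_s .
\]
The terms of $W$ outside $G$ are nonincreasing in $\lambda$, so \eqref{eq:drop} holds.

Next, for $s\in[n]$ define
\[
\rho_s:=\max_{h\in[s]}r_h,\qquad \psi_s:=\epsilon+\max_{h\in[s]}\,(\mu_s-\mu_h)\,r_h .
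\]
If $h$ attains the second maximum, then $c(P_h)+\mu_sr_h\ge1+\psi_s$ by \eqref{eq:Ps}. Lemma~\ref{lem:fill} therefore gives $\psi_s\le 1$ and
\begin{equation}
\label{eq:budget}
W(\mu_s,\rho)\le\frac{3\rho}{2\psi_s}\qquad\text{whenever }\rho\ge2\rho_s .
\end{equation}
The sequences $\rho_s$ and $\psi_s$ are nondecreasing and lie in $[\epsilon,1]$.
Cut $[n]$ into maximal runs of consecutive indices on which both $\lfloor\log_2(\rho_s/\epsilon)\rfloor$ and $\lfloor\log_2(\psi_s/\epsilon)\rfloor$ are constant.
There are at most $1+2\log_2(1/\epsilon)$ runs.

Consider a run $\{\sigma,\dots,\tau\}$. Then $\rho_\tau\le2\rho_\sigma$ and $\psi_\tau\le2\psi_\sigma$.
Summing \eqref{eq:drop} with $\rho=2\rho_\tau$ and applying \eqref{eq:budget}, we obtain
\[
\sum_{s=\sigma+1}^{\tau}\frac{\epsilon}{\Delta_s}\le W(\mu_\sigma,2\rho_\tau)\le\frac{3\rho_\tau}{\psi_\sigma}.
\]
Taking an index $h\le\sigma$ with $r_h=\rho_\sigma$ in the definition of $\psi_\tau$, we obtain
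\[
\sum_{s=\sigma+1}^{\tau}\Delta_s=\mu_\tau-\mu_\sigma\le\frac{\psi_\tau}{\rho_\sigma}.
\]
By the Cauchy--Schwarz inequality, the product of the two sums is at least $\epsilon(\tau-\sigma)^2$. Hence $\epsilon(\tau-\sigma)^2\le12$, and
\[
n+2\le2+\big(1+\sqrt{12/\epsilon}\,\big)\big(1+2\log_2(1/\epsilon)\big)\le14\,\epsilon^{-1/2}\log_2(1/\epsilon),
\]
where the last step uses $\epsilon\le1/2$.
\end{proof}

\begin{corollary}
As $k\to\infty$, we have $\gamma_k=1+\Theta(\log^2k/k^2)$.
\end{corollary}

\begin{proof}
For large $k$, the number $\epsilon:=(28\log_2k/k)^2$ lies in $[k^{-2},1/2]$. Then $14\epsilon^{-1/2}\log_2(1/\epsilon)\le k$, and Theorem~\ref{thm:upper} gives $\gamma_k\le1+\epsilon$.

For the lower bound, let $k\ge3$ and take the least $L$ with $L9^L\ge4k$.
Then $L\ge2$ and $(L-1)9^{L-1}<4k$, so $p=9^L<72k/L$.
Also $18^L\ge4k$, so $p=O(k/\log k)$. Now apply Theorem~\ref{thm:lower}.
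\end{proof}

\section{Several rounds of cuts}
\label{sec:rank}

The pack inequalities can also be iterated, with an earlier cut in the role of the knapsack constraint.
By Theorem~\ref{thm:known}, all inequalities obtained in $r$ such rounds are valid for $R^{(r)}_3$.
In this section we bound the number of rounds needed to reach $PS$.

\begin{theorem}
\label{thm:rank}
For every integer $q\ge3$, there is an instance of \eqref{CKP} with $2q+2$ groups of size between $2$ and $q^2$, and at most $q^q$ groups of size one, with the following property. For all $k\geq 1$ and $r\geq 0$, if $R_k^{(r)}$ projects onto $PS$, then
\[
r\ge\frac{\log(q!/4)}{2\log(3kq^3)} .
\]
In particular, $r=\Omega(q)$ if $k$ is bounded by a fixed polynomial in $q$.
\end{theorem}

For $k\ge q^2+1$, one round can enforce integrality of $y$ in a whole group. These disjunctions are facial, so $2q+2$ rounds suffice by sequential convexification \cite{Balas}. The order $q$ is therefore best possible for such $k$.

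Linear lower bounds on the rank of split cuts and their generalizations are known for other polytopes; see \cite{CL,DD}.
Our proof follows the tight points that stay together in one term, as in Dey's bound on the split rank of intersection cuts \cite{Dey}.
Projecting many $0$-$1$ solutions onto a parabola is a familiar device in parametric optimization; compare \cite{Carstensen}.

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
Let $p_1,\dots,p_q$ be the first $q$ primes. They are at most $q^2$.
Put $Q:=p_1\cdots p_q$ and $K:=\lfloor\sqrt{Q-1}\rfloor$. Then $K\le q^q$ and $(K+1)^2\ge Q\ge q!$.
For $0\le j<p_i$, let $\alpha_{ij}$ and $\beta_{ij}$ be the multiples of $Q/p_i$ in $[0,Q)$ that are congruent modulo $p_i$ to $j$ and to $j^2$, respectively.
Consider the integer tuples
\[
\omega=(j_1,\dots,j_q,\ j'_1,\dots,j'_q,\ \kappa,\kappa'),\qquad 0\le j_i,j_i'<p_i,\quad 0\le\kappa,\kappa'<q,
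\]
and define
\begin{gather*}
t(\omega):=\sum_i\alpha_{ij_i}-\kappa Q,\qquad h(\omega):=\sum_ij'_i\,p_1\cdots p_{i-1},\\
g(\omega):=\sum_i\beta_{ij_i}-\kappa'Q-h(\omega).
\end{gather*}
We have $|t(\omega)|<qQ$, and $h$ takes exactly the values $0,\dots,Q-1$.
By the Chinese remainder theorem, $g(\omega)\equiv t(\omega)^2-h(\omega)\pmod Q$.
Hence $g(\omega)=0$ and $0\le t(\omega)\le K$ imply $h(\omega)=t(\omega)^2$.
Moreover, each $t\in\{0,\dots,K\}$ has a tuple $\omega_t$ with $t(\omega_t)=t$ and $g(\omega_t)=0$. To find it, take $j_i:=t\bmod p_i$, choose the $j_i'$ so that $h=t^2$, and then solve for $\kappa$ and $\kappa'$.

The instance has one group for each coordinate of $\omega$, with one variable for each value of that coordinate. It also has variables $z_1,\dots,z_K$ of weight $1$, each in a group by itself. The profits play no role.
Each of $t$, $h$, $g$ is a sum of functions of single coordinates. After adding a large constant in every group, we can therefore choose positive weights and a capacity $b$ such that the variables of a tuple $\omega$ have total weight
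\[
b+(q+1)Q\,g(\omega)-t(\omega).
\]

Let $F$ be the face of $PS$ on which $a^Tx=b$ and $\sum_jx_{ij}=1$ for each of the $2q+2$ groups.
A point of $S\cap F$ sets the variables of one tuple $\omega$ to $1$, and satisfies $\sum_lz_l=t(\omega)-(q+1)Q\,g(\omega)$.
Since $0\le\sum_lz_l\le K<Q$, this forces $g(\omega)=0$, $\,\sum_lz_l=t(\omega)$ and $h(\omega)=t(\omega)^2$.
Reading $h$ as a linear function of $x$, we conclude that $\sum_l(2l-1)z_l-h\ge0$ is valid for $F$.
It is tight at the point $x^t\in F$ given by $\omega_t$, $\,z_1=\dots=z_t=1$, and $z_l=0$ for $l>t$.
Add to this inequality a large multiple $\mu$ of the total slack of the inequalities that define $F$.
The result is an inequality $f^*\ge0$ that is valid for $PS$, is tight at every $x^t$, and has coefficient $2l-1-\mu$ at $z_l$.

Let $y^t\in Y$ select the variables of $\omega_t$ and all of $z_1,\dots,z_K$, and put $v_t:=(x^t,y^t)$.
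For an affine function $f$ whose coefficients at $z_1,\dots,z_K$ are $\zeta_1,\dots,\zeta_K$, put $\phi_f(t):=\zeta_1+\dots+\zeta_t$.
For $T\subseteq\{0,\dots,K\}$, let $\ext(f,T)$ be the set of $t\in T$ for which $(t,\phi_f(t))$ is a vertex of $\conv\{(t',\phi_f(t'))\mid t'\in T\}$.
Let $\nu\le3q^3$ be one plus the number of variables in the $2q+2$ groups. We claim:
\begin{equation}
\label{eq:claim}
\begin{gathered}
\text{if $f\ge0$ on $R_k^{(r)}$ and $f(v_t)=0$ for all $t\in T$,}\\
\text{then }|\ext(f,T)|\le2(k\nu)^r .
\end{gathered}
\end{equation}
The function $\phi_{f^*}(t)=t^2-\mu t$ is strictly convex. So if $R_k^{(r)}$ projects onto $PS$, then \eqref{eq:claim} gives $K+1\le2(k\nu)^r$, and the theorem follows.

We prove \eqref{eq:claim} by induction on $r$, and we may assume $|T|\ge3$.
Permuting the $z$-coordinates of $v_t$ gives a feasible point.
Under the hypothesis of \eqref{eq:claim}, $\phi_f(t)$ is therefore the sum of the $t$ smallest $\zeta_l$ for every $t\in T$, and so $\phi_f$ is convex on $T$.
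Consequently $\ext(f,T)$ consists of $\min T$, $\max T$, and those other $t\in T$ at which $\phi_f$ has a nonzero second divided difference, taken with the two neighbors of $t$ in $T$.

\smallskip\noindent
\textbf{Case 1:} $r=0$.
The function $f$ vanishes at the midpoint of $v_{\min T}$ and $v_{\max T}$. At this point $z_l=1/2$ for $\min T<l\le\max T$.
A small amount can be moved between any two of these variables, in either direction, without leaving $R$.
So their coefficients are equal, $\phi_f$ is affine on $T$, and $|\ext(f,T)|=2$.

\smallskip\noindent
\textbf{Case 2:} $r\ge1$.
By Farkas' lemma, $f=\sum_{\mathcal D}f_{\mathcal D}$, where the affine function $f_{\mathcal D}$ is nonnegative on $(R_k^{(r-1)})^{\mathcal D}$.
Each $f_{\mathcal D}$ vanishes at $v_t$ for all $t\in T$, so it also satisfies the hypothesis of \eqref{eq:claim}.

Fix $\mathcal D$ and $Y'\in\mathcal D$, and let $T':=\{t\in T\mid y^t\in Y'\}$.
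By Farkas' lemma again, $f_{\mathcal D}=f'+f''$, where $f'\ge0$ on $R_k^{(r-1)}$, while $f''$ depends only on $y$ and is nonnegative on $\conv Y'$.
Then $\phi_{f'}=\phi_{f_{\mathcal D}}$, and $f'(v_t)=0$ for $t\in T'$.
By induction, $|\ext(f_{\mathcal D},T')|\le2(k\nu)^{r-1}$.
The sets $T'$ cover $T$, and $\ext(f_{\mathcal D},T)\cap T'\subseteq\ext(f_{\mathcal D},T')$. Hence
\[
|\ext(f_{\mathcal D},T)|\le2k\,(k\nu)^{r-1}.
\]

Finally, the equation $f_{\mathcal D}(v_t)=0$ expresses $\phi_{f_{\mathcal D}}(t)$, for $t\in T$, as an affine function of the incidence vector of $\omega_t$.
So the restrictions to $T$ of all the functions $\phi_{f_{\mathcal D}}$ lie in one vector space of dimension at most $\nu$.
On $T$, their sum $\phi_f$ is thus a linear combination of at most $\nu$ of them.
Divided differences are linear, so $\ext(f,T)$ is contained in the union of at most $\nu$ sets $\ext(f_{\mathcal D},T)$. This proves \eqref{eq:claim}.
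\end{proof}

\section{Future directions}
\label{sec:future}

We have not optimized the constants in Theorems~\ref{thm:lower} and~\ref{thm:upper}, and for small $k$ the two bounds are far apart. The exact values of $\gamma_2$ and $\gamma_3$ would be of particular interest, since they limit all inequalities proved in the manner of \cite{DLZ}.
The groups in Theorem~\ref{thm:lower} have size of order $\log k$, and we do not know the order of $\gamma_k-1$ when every group has at most two variables.
Lastly, Theorem~\ref{thm:rank} concerns the exact convex hull and uses many variables outside the complementarity constraints. It remains open how fast the worst-case gap decreases with the number of rounds, and whether the number of rounds needed for $2$-term cuts can be polynomially large in $d$.

\end{document}
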